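# Logarithmic speed is necessary and sufficient for order-optimal safe tubes among N moving obstacles in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study path following by a disturbed double integrator in $\mathbb R^n$, $n\ge3$, among $N$ point obstacles. The obstacles may cluster and move arbitrarily, subject to a known bound $V$ on their speed relative to a reference that follows the path. Assuming exact measurements and a sufficiently clear initial position, we construct a causal controller that keeps a safety distance $\lambda$ at all times, under any bounded disturbance of unknown size. The robot stays within $O(\lambda N^{1/(n-1)})$ of the reference, and its relative speed is $O(V\log N)$. Whenever the reference is clear of obstacles, in a quantified sense, only an exponentially decaying error remains. Both orders are optimal among deterministic causal controllers: with relative speed at most $SV$, $S\ge1$, the worst-case tube radius is at least $c\lambda N^{1/(n-1)+c/S}$. The constants depend only on $n$ and are not optimized.

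## I. Introduction

A robot that follows a path among moving obstacles must sometimes leave it. A complete guarantee should say how far the robot may have to go, how fast it may have to move, and when it returns.

Nunes, Gonçalves, Raffo, Torres and Pimenta [1] consider this task for a disturbed double integrator and $N$ moving points. Their Theorem 1 asserts that a safety distance is respected and that, when it is safe to follow the path, the robot approaches a tube of positive radius around it. The theorem bounds neither the detours nor the speed, and it does not specify when following the path becomes safe. We give a theorem that answers these three questions, with bounds of optimal order in $N$.

### A. Obstacle avoidance

Reactive methods modify a guidance law near obstacles, for instance by composing vector fields [2]. The method of [1] imposes a barrier inequality on a smoothed distance. Its avoidance law requires the gradient of that distance to be nonzero, which cannot be ensured if the obstacles surround the robot.

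Guarantees against arbitrary motion come from pursuit games. Chernous'ko [3] showed that a faster evader can avoid finitely many pursuers while staying near a prescribed line; see also [4]. Quantitative results are known on grids of side $m$. Balister, Bollobás, Narayanan and Shaw [5] proved that $\exp(\Omega(\log m/\log\log m))$ pursuers are needed in the plane against an evader of large constant speed. Against an *infinitely fast* evader in dimension $n$, the number is $\Theta(m^{n-1})$, by Mehrabian [6]; Kinnersley and Townsend [7] sharpened the constants. We show, in the Euclidean setting, that logarithmic speed already attains this order and that, for $n\geq3$, no speed of smaller order does.

Two of our ingredients come from that literature. A hierarchy of cells containing few pursuers is used in [5], following work on the angel problem [8], [9]. The selection of a sparsely occupied row by counting is used in [6], [7]. The new step is a recursion whose *total* loss over all scales is a constant factor.

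### B. Guidance laws

Vector fields such as those of [10], [11] generate motions that converge to a target curve in free space. We take any twice continuously differentiable motion of this kind as a reference, and design the offset from it.

### C. Control laws

As in [1] and in tube-based predictive control [12], we separate a nominal motion from the feedback that tracks it. Our nominal law has memory. It replans at $O(\log N)$ length scales, using the positions of the obstacles but not their velocities. The resulting acceleration is continuous.

### D. Robustness

The adaptive analysis in [1] provides an attractive set for the tracking error, whereas safety also requires a bound during the transient. We obtain this bound by funnel control [13], with a shrinking funnel as in [14], [15]. A connection between funnels and barrier functions is developed in [16]. This layer is standard, and we include its short proof for completeness.

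### E. Contributions

For $n\ge3$ and under Assumptions 1–3 below, we establish:

- safety at all times, with no separation condition on the obstacles and no knowledge of the disturbance bound;
- a tube of radius $O(\lambda N^{1/(n-1)})$, valid also while the path is obstructed, at relative speed $O(V\log N)$;
- a local bound on the deviation, which gives exponential convergence when the reference stays clear;
- a lower bound for deterministic causal controllers, showing that the radius is of optimal order and that this order requires speed $\Omega(V\log N)$.

Compared with [1], we require a known bound on the obstacle speed, and our notion of a clear position involves a large constant multiple of $\lambda$.

## II. Problem statement

The **practical system** is
$$\dot p=v,\qquad \dot v=a+a_d, \tag{1}$$
where $p,v\in\mathbb R^n$ are measured, $a$ is the input and $a_d$ is a disturbance. Throughout, $d=n-1$.

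Let $\mathcal C(t)$ be the target curve. A *reference* is a known $C^2$ function $r$ with $r(0)=p(0)$, $\dot r(0)=v(0)$ and $\operatorname{dist}(r(t),\mathcal C(t))\to0$. For example, given a $C^2$ parametrization $c(s,t)$ and a $C^2$ progress law $s(t)$, take
$$r(t)=c(s(t),t)+(\alpha_0+\alpha_1t)e^{-t},$$
with $\alpha_0,\alpha_1$ chosen to match the initial state. The obstacles are points $o_1(t),\dots,o_N(t)$, with $N\ge2$.

**Problem 1 (Path-following).** Keep $p(t)$ in a tube of known radius around $r(t)$, and converge to the reference if it stays clear of obstacles.

**Problem 2 (Safety).** For a given $\lambda>0$, ensure $\|p(t)-o_i(t)\|\ge\lambda$ for all $i$ and all $t\ge0$.

To define "clear", let $\ell_j(t)$ be the distance from $r(t)$ to its $j$-th nearest obstacle. With a constant $A=A(n)$ fixed in Section III, put
$$R(t)=\max\big\{A\lambda j^{1/d}\ :\ 1\le j\le N,\ \ \ell_j(t)\le A\lambda j^{1/d}\big\}, \tag{2}$$
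where $\max\emptyset=0$. Thus $R(t)\le A\lambda N^{1/d}$, and only obstacles that crowd the reference contribute to $R(t)$. The reference is **clear** at time $t$ if $R(t)=0$.

**Assumption 1 (Obstacles).** Each $o_i$ is differentiable and $\|\dot o_i-\dot r\|\le V$. The numbers $N$ and $V>0$ are known, and the current obstacle positions are measured.

**Assumption 2 (Disturbance).** The signal $a_d$ is measurable and $\|a_d(t)\|\le\zeta$ for an unknown constant $\zeta$.

**Assumption 3 (Initial position).** $R(0)=0$.

Clearness can be checked with the smooth half-squared distance used in [1],
$$D^h_{\mathcal O}(p,t)=\tfrac12\Big(\sum_i\|p-o_i(t)\|^{-2/h}\Big)^{-h}.$$
If $D^h_{\mathcal O}(r(t),t)>(A\lambda)^2/2$, then $j(A\lambda/\ell_j(t))^{2/h}<1$ for every $j$. For $h\ge2/d$, this gives $R(t)=0$.

We first construct a nominal motion, then confine the error between the practical and nominal motions, and finally prove optimality. All proofs use units in which $\lambda=V=1$.

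## III. Nominal control

The **nominal position** is $\bar p=r+y$, where the offset $y$ starts at rest at the origin. In the frame of the reference, the obstacles $q_i=o_i-r$ have speed at most one. In this section, "the robot" means the point $y$.

### A. Path-following

Following the path corresponds to $y=0$. Departures from it are organized by boxes at several scales.

A *box* is a product of intervals of the form $[\alpha,\beta)$. We write $X^{+\delta}$ and $X^{-\delta}$ for the box $X$ with every face moved outward or inward by $\delta$. Let $\nu_t(X)$ be the number of indices $i$ with $q_i(t)\in X$. The speed bound gives
$$\nu_{t'}(X)\le\nu_t(X^{+\delta})\qquad\text{if }|t'-t|\le\delta. \tag{3}$$

Fix an integer $b=b(n)$ so large that $M=2^b$ and $\kappa=M^{-1/2}$ satisfy
$$2nb^2\,8^d\kappa^{1/n}+(2nb+1)\,b\,8^n\kappa<1,\qquad 2^{d+4}(2nb+1)\le M/2. \tag{4}$$
Let $K$ be the least positive integer with $M^{dK-n}\ge N$, so that $K=O(\log N)$. For $0\le k\le K$, define
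$$w_k=8M^k(1+1/K)^k,\qquad Q_k=M^{dk}.$$
Then $w_k\le24M^k$. For $k\ge1$, put $\mu_k=w_{k-1}/(4K)$, so that
$$w_k/M=w_{k-1}+4\mu_k\le 2w_{k-1}. \tag{5}$$
The remaining parameters are
$$H=16n+4,\qquad \Gamma=5/\kappa,\qquad \Lambda=2HK,$$
$$\sigma=8MK(2\Gamma+5H),\qquad A=100\sqrt n\,M^2 .$$
The speed $\sigma$ is $O(\log N)$. By (5), it satisfies
$$\frac{(2\Gamma+H)w_k}{\sigma}\le\mu_k,\qquad \frac{(2\Lambda+H)w_k}{\sigma}\le\frac{w_{k-1}}4. \tag{6}$$

A *$k$-cube* is a box with all sides equal to $w_k$. It is **light** at time $t$ if it contains at most $\kappa Q_k$ obstacles.

A *$k$-corridor* $P=[C,C']$ is the box swept by a $k$-cube that moves parallel to a coordinate axis from $C$ to $C'$. Its length $|P|$ is the distance between the centers of $C$ and $C'$. We allow $C=C'$, with any choice of axis. A *chain* is a sequence of corridors, each starting at the cube where the previous one ends.

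A $k$-corridor is a **$k$-cell** at time $t$ if both end cubes are light and at least one of the following holds:

- it is *short*: $\nu_t(P)<Q_k$ and $|P|\le\Gamma w_k$;
- it is *sparse*: $\nu_t(P)<2^{-d}Q_k$ and $|P|\le\Lambda w_k$.

A short cell is crossed so quickly that the motion of the obstacles costs only the factor $1+1/K$ in width. A sparse cell can afford a constant loss, so it may be long. Long cells keep the number of detours small.

For $k\geq1$, a **ladder** in a $k$-cube $C$, leading to a $(k-1)$-cube $D$, is a nested sequence of cubes
$$C=E_0\supset E_1\supset\dots\supset E_{b-1}\supset D^{+\mu_k}$$
such that, for $1\le i\le b-1$,
$$2^{-i-1}w_k\le\operatorname{side}(E_i)\le2^{-i}w_k,\qquad \nu_t(E_i)\le b\,2^{-ni}Q_k. \tag{7}$$

A $0$-cube is a **port** if the robot is at rest at its center. For $k\geq1$, a $k$-cube is a port at time $t$ if, at that time, it has a ladder leading to a $(k-1)$-cube that is a port. The controller stores these ladders.

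### B. Collision avoidance

In this subsection, when $1\le k\le K$, we abbreviate
$$w=w_k,\quad w'=w_{k-1},\quad \mu=\mu_k,\quad Q=Q_k,\quad Q'=Q_{k-1}=Q/M^d .$$

**Lemma 1 (Cutting).** *Let $X=[D,D']$ be a $(k-1)$-corridor and let $0\le\delta\le w'/2$. Suppose that*
$$\nu_t(X^{+\delta})<Q',\qquad \nu_t(D^{+\delta})\le\kappa Q',\qquad \nu_t(D'^{+\delta})\le\kappa Q'.$$
*Using the positions at time $t$, one can cut $X$ into a chain of at most $2^{d+4}+2|X|/(\Lambda w')$ corridors, each of which is a cell throughout $[t,t+\delta]$.*

*Proof.* If $|X|=0$, then $X$ itself is a short cell throughout this interval, by (3). Otherwise, mark the two ends of its axis and the points at integer multiples of $w'$ from the start.

Call a mark *good* if the $\delta$-enlargement of the $(k-1)$-cube centered there contains at most $\kappa Q'$ obstacles at time $t$. Both ends are good. An obstacle lies in at most four of these enlarged cubes, so fewer than $4/\kappa$ marks are bad. Consecutive good marks are therefore at most $\Gamma w'$ apart.

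Call a corridor between two good marks *cheap* if its length is at most $\Lambda w'$ and its $\delta$-enlargement contains fewer than $2^{-d}Q'$ obstacles. From the current mark, advance to the farthest good mark that gives a cheap corridor. If there is none, advance to the next good mark. By (3), the pieces of the first kind are sparse cells, and those of the second kind are short cells, throughout $[t,t+\delta]$.

The union of two consecutive pieces is never cheap. Group the pieces into consecutive pairs, leaving at most one over. Each pair has length at least $w'$, so an obstacle lies in at most four enlarged pairs. Hence at most $2^{d+2}$ pairs fail to be cheap because of their obstacle count. At most $|X|/(\Lambda w')$ fail because of their length. The bound follows. ∎

**Lemma 2 (Connection).** *Suppose that, at time $t$, a light $k$-cube $C$ has ladders leading to $D$ and to $D'$. Then there is a chain from $D$ to $D'$ of at most $2nb$ corridors of level $k-1$, contained in $C$ and of total length at most $4nw$. Each corridor satisfies the hypotheses of Lemma 1 with $\delta=\mu$.*

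*Proof.* We choose the chain at random. Put $s=w'+2\mu$, so that $s\le w/M$.

For the first ladder, let $z_b$ be the center of $D$. For $0\le i<b$, choose $z_i$ uniformly among the centers of the cubes of side $s$ contained in $E_i$, independently for different $i$. Join $z_{i+1}$ to $z_i$ by changing one coordinate at a time. This gives $n$ corridors of total length at most $n2^{-i}w$, whose $\mu$-enlargements lie in $E_i$. Do the same for the second ladder, with the same $z_0$, and concatenate. The bounds on the number and length of the corridors follow.

Fix a real number $x$ and a coordinate of $z_i$. The interval of length $s$ centered at that coordinate contains $x$ with probability at most $2^{i+2}/M$. For $i=b$ this is trivial. For $i<b$, the probability is at most $2s/\operatorname{side}(E_i)$, as one sees by separating the cases $\operatorname{side}(E_i)\ge2s$ and $\operatorname{side}(E_i)<2s$. Now apply (7).

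Consider a corridor between $z_{i+1}$ and $z_i$. Its $d$ transverse coordinates are independent, so its enlargement contains a given point with probability at most $(8\cdot2^i/M)^d$. Since $C$ is light, we have
$$\nu_t(E_i)\le Q\min\{\kappa,\ b2^{-ni}\}\qquad(0\le i<b).$$
The expected number of obstacles in the enlarged corridor is thus at most
$$8^dQ'\min\{\kappa2^{di},\ b2^{-i}\}\le8^d\,b\,\kappa^{1/n}Q',$$
where we used $\min\{\alpha,\beta\}\le\alpha^{1/n}\beta^{d/n}$.

An end cube of this corridor has $n$ independent coordinates. The expected number of obstacles in its enlargement is at most
$$b2^{-ni}Q\,(8\cdot2^i/M)^n=8^n\,b\,Q'/M .$$

Divide each corridor count by $Q'$, divide each end-cube count by $\kappa Q'$, and add. There are at most $2nb$ corridors and $2nb+1$ end cubes, so the sum has expectation less than one by (4). In some outcome every term is less than one. ∎

Randomness serves only to prove that a chain exists. The controller selects one by any fixed rule.

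A **maneuver** is a causally chosen $C^2$ motion of $y$ that lasts at least $8/\sigma$, has zero velocity and acceleration at both ends, and satisfies
$$\|\dot y\|\le2\sigma,\qquad\|\ddot y\|\le\sigma^2,\qquad \min_i\|y-q_i\|\ge3 . \tag{8}$$

**Lemma 3 (Crossing).** *Let the $k$-cube $C$ be a port at time $t$, where $0\le k\le K$.*

*(a) If $P=[C,C']$ is a $k$-cell at time $t$, there is a maneuver inside $P$ at whose end $C'$ is a port. Its duration is at most*
$$\big((1+k/K)|P|+Hw_k\big)/\sigma. \tag{9}$$

*(b) Suppose that $k\ge1$ and that, at time $t$, the cube $C$ is light and has a ladder leading to $D$. Then there is a maneuver inside $C$, of duration at most $Hw_k/\sigma\le\mu_k$, at whose end $D$ is a port.*

*Proof.* We use induction on $k$.

A $0$-cell contains no obstacle at time $t$, because $Q_0=1$. Move from center to center in time $(|P|+8)/\sigma$, using the profile $10\theta^3-15\theta^4+6\theta^5$, $0\le\theta\le1$. Its first two derivatives are bounded by $2$ and $6$, which gives the first two bounds in (8). Every obstacle is initially at distance at least $4$ from the axis segment. The duration is at most $8(1+\max\{\Gamma,\Lambda\})/\sigma\le1$, which gives the third bound.

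Let $k\ge1$, and assume (a) at level $k-1$.

*Time estimate.* Suppose that a chain of at most $2nb+1$ corridors of level $k-1$, with total length $L$, is cut by Lemma 1. The bounds (9) for the resulting cells add up to at most
$$\frac1\sigma\left[\Big(1+\frac{k-1}K\Big)L+Hw'\Big(2^{d+4}(2nb+1)+\frac{2L}{\Lambda w'}\Big)\right]
\le\frac{(1+k/K)L+Hw/2}{\sigma}. \tag{10}$$
Here we used (4), $w'\le w/M$ and $\Lambda=2HK$.

*Part (b).* Since $C$ is a port, it has a ladder leading to a port $D_0$. Connect $D_0$ to $D$ by Lemma 2, and cut the corridors by Lemma 1. All the pieces are cells throughout $[t,t+\mu]$.

As $L\le4nw$, the bound (10) is at most $Hw/\sigma$, which is at most $\mu$ by (6). We can therefore apply the induction hypothesis to the pieces in order. Each is entered while it is still a cell, and its initial cube is then a port. At the end, $D$ is a port.

*Part (a), choice of a thinner corridor.* Write $P=I\times G_0$, where $I$ is the axial interval and $G_0$ is a $d$-dimensional cube of side $w$. Split $G_{i-1}$ into $2^d$ equal cubes, and let $G_i$ be one that minimizes $\nu_t(I\times G_i)$. Then
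$$\nu_t(I\times G_i)\le2^{-di}\nu_t(P),\qquad 0\le i\le b. \tag{11}$$

Write $C=I_0\times G_0$. Bisect $I_0$ repeatedly, choosing a half at random each time, to obtain $I_0\supset\dots\supset I_b$. Put $F_i=I_i\times G_i$. By (11), the expectation of $\sum_{i=1}^b2^{ni}\nu_t(F_i)$ is at most $bQ$. We can thus fix the intervals so that
$$\nu_t(F_i)\le b\,2^{-ni}Q,\qquad1\le i\le b. \tag{12}$$
In the same way, choose cubes $F_i'=I_i'\times G_i$ inside $C'$ that satisfy (12).

If $P$ is short, set $(j,\delta)=(b,\mu)$. Otherwise it is sparse, and we set $(j,\delta)=(b-1,w'/4)$. Let $D$ and $D'$ be the $(k-1)$-cubes concentric with $F_j$ and $F_j'$. In both cases (5) gives
$$D^{+(\delta+\mu)}\subset F_j,\qquad D'^{+(\delta+\mu)}\subset F_j'. \tag{13}$$

The corridor $X=[D,D']$ has length at most $|P|+w$, and $X^{+\delta}\subset I\times G_j$. For either type of cell, (11) yields $\nu_t(X^{+\delta})<Q'$. By (12), (13) and (4), each of its enlarged end cubes contains at most $2^nbQ'/M\le\kappa Q'$ obstacles. Lemma 1 therefore cuts $X$ into pieces that are cells throughout $[t,t+\delta]$.

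*Part (a), execution.* The cubes $F_0,\dots,F_{b-1}$ form a ladder in $C$ leading to $D$. Move to $D$ as in (b), and then cross the pieces of $X$.

The whole chain has length $L\le|P|+(4n+1)w$. Since $H=4(4n+1)$, the bound (10) is at most (9). By (6), the bound (9) is at most $\delta$, for either type of cell. Hence every piece of $X$ is entered while it is a cell, and $D'$ is a port on arrival.

Finally, set $E_0=C'$ and $E_i=(F_i')^{-\delta}$ for $1\le i\le b-1$. These cubes are nested and contain $D'^{+\mu}$, by (13). Their sides satisfy (7), because $2\delta\le w/M$. By (3) and (12), their counts satisfy (7) throughout $[t,t+\delta]$. They form a ladder leading to $D'$ at the arrival time, so $C'$ is then a port. ∎

### C. Combined strategy

Let $C_j$ be the $j$-cube centered at the origin. Call level $j\in\{1,\dots,K\}$ **calm** at time $t$ if
$$\nu_t(C_j^{+w_j})\le M^{-n}Q_j .$$
Level $K$ is always calm. If level $j$ is calm at time $t$, then (3) gives two properties throughout $[t,t+w_j]$:

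- **(P1)** $C_j$ and $C_{j-1}$ are light, since $M^{-n}Q_j=Q_{j-1}/M$.
- **(P2)** The cubes of sides $2^{-i}w_j$, $0\le i<b$, centered at the origin form a ladder in $C_j$ leading to $C_{j-1}$.

Let $k^*(t)$ be the highest level that is not calm, or $0$ if all levels are calm. The controller stores a level $k$, initially $0$. At time zero, and whenever a maneuver ends, it applies one of two rules.

1. **Evade.** If $k^*(t)\ge k$, set $k=k^*(t)$ and cross the cell $[C_k,C_k]$ by Lemma 3(a).
2. **Return.** If $k^*(t)<k$, move to $C_{k-1}$ by Lemma 3(b), and then decrease $k$ by one.

**Lemma 4 (Nominal safety and path-following).** *Under Assumptions 1 and 3, these rules define a $C^2$ offset on $[0,\infty)$ that satisfies (8) and $\|y(t)\|\le R(t)$.*

*Proof.* We first relate calmness to $R$. Suppose that level $j$ is not calm at some time in $[t-2w_j,t]$. Let $m$ be the least integer greater than $M^{dj-n}$. At time $t$, at least $m$ obstacles lie within distance $(\tfrac32\sqrt n+2)w_j\le4\sqrt n\,w_j$ of the origin. Moreover,
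$$4\sqrt n\,w_j\le96\sqrt n\,M^j\le96\sqrt n\,M^{n/d}m^{1/d}\le Am^{1/d}.$$
Thus $\ell_m(t)\le Am^{1/d}$, and (2) gives
$$R(t)\ge4\sqrt n\,w_j. \tag{14}$$
In particular, Assumption 3 implies that all levels are calm at time zero.

We claim that, at every decision time, $C_k$ is a port and (P2) holds for all $j>k$. This is true initially. Whenever it is true, every $C_j$ with $j\ge k$ is a port.

Under rule 1, level $k^*+1$ is calm. The cube $C_{k^*}$ is therefore light, and $[C_{k^*},C_{k^*}]$ is a short cell, so Lemma 3(a) applies. The maneuver lasts at most $w_{k^*}$, so (P2) still holds at its end for all higher levels.

Under rule 2, level $k$ is calm, so Lemma 3(b) applies by (P1) and (P2). The maneuver lasts at most $w_{k-1}$, so (P2) still holds at its end for all $j\ge k$.

This proves the claim. Each maneuver lasts at least $8/\sigma$, so their concatenation is defined for all time. It is $C^2$ and satisfies (8).

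During an application of rule 1 at level $0$, we have $y=0$. Every other time $t$ belongs to an application of rule 1 at some level $j\ge1$, or to the run of applications of rule 2 that immediately follows one. Level $j$ was not calm when that application of rule 1 began. The time elapsed since then is at most $w_j+\sum_{i<j}w_i\le2w_j$. As $y(t)\in C_j$, inequality (14) gives $\|y(t)\|\le R(t)$. ∎

## IV. Robust control

The **error system** for $e_p=p-\bar p$ is
$$\ddot e_p=a_e+a_d,\qquad e_p(0)=\dot e_p(0)=0,$$
where $a_e=a-\ddot{\bar p}$.

### A. Step 1

Take $-2e_p$ as the desired error velocity, and put $e_v=\dot e_p+2e_p$. If $\|e_v(t)\|\le e^{-t}$ for all $t$, then
$$\|e_p(t)\|\le\int_0^te^{-2(t-s)}e^{-s}\,ds\le e^{-t},\qquad\|\dot e_p(t)\|\le3e^{-t}. \tag{15}$$

### B. Step 2

To enforce this bound on $e_v$, use the funnel law
$$a_e=-2\dot e_p-\frac{\xi}{1-\|\xi\|^2},\qquad \xi=e^te_v. \tag{16}$$

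**Lemma 5 (Invariant error tube).** *Under Assumption 2, the error system with input (16) has a unique solution on $[0,\infty)$. It satisfies (15) and $\|a_e\|\le7+\zeta$.*

*Proof.* On the domain $\|\xi\|<1$, the right-hand side is locally Lipschitz in the state and measurable and locally bounded in time. There is thus a unique maximal solution. Almost everywhere along it, $\dot e_v=a_d-\xi/(1-\|\xi\|^2)$, and hence
$$\frac12\frac{d}{dt}\|\xi\|^2\le e^t\|\xi\|\Big(1+\zeta-\frac{\|\xi\|}{1-\|\xi\|^2}\Big).$$
Let $\xi_*\in(0,1)$ solve $\xi_*/(1-\xi_*^2)=1+\zeta$. The derivative is negative when $\|\xi\|>\xi_*$, and $\xi(0)=0$. Therefore $\|\xi\|\le\xi_*$. This gives (15), shows that the solution is global, and bounds (16) by $6+(1+\zeta)$. ∎

The complete controller is
$$a=\ddot r+\ddot y+a_e. \tag{17}$$
We state its guarantees in the original units.

**Theorem 1 (Controller).** *Let $n\ge3$. There are constants $A$ and $A_1$, depending only on $n$, with the following property. Under Assumptions 1–3, the causal controller (17) produces a continuous input and a solution of (1) such that, for all $t\ge0$:*

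*(i) $\|p(t)-o_i(t)\|>\lambda$ for every $i$;*

*(ii) the deviation satisfies*
$$\|p(t)-r(t)\|\le R(t)+\lambda e^{-Vt/\lambda}\le A\lambda N^{1/(n-1)}+\lambda e^{-Vt/\lambda};$$

*(iii) the velocity and the input satisfy*
$$\|v-\dot r\|\le A_1V\log N,\qquad\|a-\ddot r\|\le A_1\frac{V^2}{\lambda}\log^2N+\zeta .$$

*In particular, if the reference is clear at all sufficiently large times, then $p-r\to0$ exponentially and $\operatorname{dist}(p(t),\mathcal C(t))\to0$.*

*Proof.* In normalized units, $p-o_i=y-q_i+e_p$. By (8) and (15), its norm is at least $2$, which proves (i). Part (ii) follows from $p-r=y+e_p$ and Lemmas 4 and 5. The same lemmas give
$$\|v-\dot r\|\le2\sigma+3,\qquad\|a-\ddot r\|\le\sigma^2+7+\zeta .$$
Since $\sigma=O(\log N)$, this proves (iii). All three terms of (17) are continuous. ∎

The proof also works for $n=2$. The optimality of the speed, to which we now turn, uses $n\ge3$.

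## V. Optimality results

A controller is *causal* if the motion it produces up to time $t$ depends only on the obstacle trajectories up to time $t$. We impose no bound on its acceleration, and we take $a_d=0$.

### A. Tube radius and speed

**Theorem 2 (Lower bound).** *For $n\ge3$ there is a constant $c=c(n)>0$ with the following property. Fix a reference, $L>0$ and $1\le S\le\infty$. Suppose that a deterministic causal controller solves Problem 2 and ensures*
$$\|p-r\|\le R_0,\qquad\|v-\dot r\|\le SV$$
*for every family of $N$ obstacles of class $C^2$ that satisfy Assumption 1 and start farther than $L$ from the robot. Then*
$$R_0\ge c\,\lambda\,N^{\frac1{n-1}+\frac cS}. \tag{18}$$

Taking $L=A\lambda N^{1/d}$ ensures Assumption 3, so this bound applies to the setting of Theorem 1.

*Proof.* Work in the frame of the reference, and now write $y=p-r$. An obstacle that passes through the origin shows that $R_0\ge1$. We sweep a wall of obstacles across the ball of radius $R_0$. As the wall advances, its points slide toward the robot and close the gap through which it tries to pass.

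*The obstacles.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. There are three teams, with directions $u_m$ and lateral drifts $\beta_m$:
$$u_1=\mathbf e_1,\quad u_2=u_3=\mathbf e_2,\qquad\beta_1=\beta_2=0,\quad\beta_3=\mathbf e_1/4 .$$
Shift time so that the motion begins at a large negative time. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Members of team $m$ obey
$$\dot q=\frac{\mathbf e_n}4+\beta_m-\frac{\chi(t)}8\,\frac{u_m^\top\big(q-y(t-1)\big)}{\sqrt{1+\|q-y(t-1)\|^2}}\;u_m. \tag{19}$$
Their speed is less than $1/2$. Because of the delay, the controller and (19) determine the motion successively on unit time intervals. The result is a fixed family of $C^2$ obstacle trajectories.

Put $c_0=1/30000$ and $g=R_0^{c_0/S}/4$. At time zero, team $m$ occupies a rectangular lattice in the hyperplane $x_n=-2R_0$. The spacing is $g$ along $u_m$ and $1/(2\sqrt n)$ along the other $d-1$ axes. We keep only the points within distance $8R_0$ of the origin. The three teams then have at most
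$$c_1R_0^{\,d-c_0/S} \tag{20}$$
members in total, where $c_1=c_1(n)\ge1$. If the motion begins early enough, they all start farther than $L$ from the robot.

Suppose that $N$ is at least (20), and leave any extra obstacles far away. We derive a collision.

*The crossing point.* Since $n\ge3$, all sliding directions and lateral drifts are orthogonal to $\mathbf e_n$. The teams therefore remain in the hyperplane $x_n=-2R_0+t/4$. By continuity, the robot lies in this hyperplane at some time $\tau\in[4R_0,12R_0]$. Put $z=y(\tau)$.

For team $m$, each lattice line parallel to $u_m$ translates with velocity $\mathbf e_n/4+\beta_m$. At time $\tau$, one such line passes within $1/4$ of $z$. Choose on it a closed segment $J_m$ of length $1/2$ whose points are all within $1/2$ of $z$.

Along this line, (19) is a scalar flow. Differentiating its velocity in the direction $u_m$ shows that it contracts lengths at the rate
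$$\gamma_m(t,q)=\frac{\chi(t)}8\,\frac{1+\varrho^2}{\big(1+\|q-y(t-1)\|^2\big)^{3/2}}\ge0, \tag{21}$$
where $\varrho$ is the distance from $y(t-1)$ to the line. The preimage of $J_m$ at time zero is thus a segment of length
$$\int_{J_m}\exp\Big(\int_0^\tau\gamma_m(t,q_x(t))\,dt\Big)dx, \tag{22}$$
where $q_x$ is the solution of (19) with $q_x(\tau)=x$.

*At each time, some team contracts.* Let $S<\infty$ and $1\le t\le\tau-8$. Put
$$\delta=\tau-t,\qquad\omega=\frac{y(t-1)-z}{\delta}+\frac{\mathbf e_n}4 .$$
The speed bound gives $1+\|\omega\|\le3S$. For $x\in J_m$, equation (19) yields
$$y(t-1)-q_x(t)=\delta(\omega+\beta_m)+(z-x)+\theta u_m,\qquad|\theta|\le\delta/8. \tag{23}$$

Let $\Delta=\max_m\operatorname{dist}(\omega+\beta_m,\mathbb Ru_m)$. Teams 1 and 2 give $\|\omega\|\le2\Delta$. Teams 2 and 3 give $|\omega_1|\le\Delta$ and $|\omega_1+1/4|\le\Delta$, so $\Delta\ge1/8$. Hence $1+\|\omega\|\le10\Delta$.

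For a team that attains the maximum, (23) and $\delta\ge8$ imply
$$\varrho\ge\delta\Delta-\tfrac12\ge\frac{\delta(1+\|\omega\|)}{20},\qquad
\sqrt{1+\|q_x(t)-y(t-1)\|^2}\le\delta(1+\|\omega\|).$$
Substituting in (21), we obtain
$$\gamma_m(t,q_x(t))\ge\frac1{10^4\,S\,(\tau-t)}\qquad\text{for every }x\in J_m. \tag{24}$$
The choice of this team depends on $t$ but not on $x$.

*The collision.* Integrate (24) over $1\le t\le\tau-8$, and keep the team with the largest share of the integral. Since $\tau-1\ge3R_0$, the length (22) for that team is at least
$$\tfrac12\,(3R_0/8)^{c_0/S}\ge g .$$
If $S=\infty$ or $\tau<9$, the same bound holds for every team, simply because $\gamma_m\ge0$.

The preimage of $J_m$ therefore contains a lattice point. This point is within $R_0+\frac12+\frac\tau2\le8R_0$ of the origin, so it is one of the obstacles. At time $\tau$ it is within $1/2$ of the robot, which contradicts safety.

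We conclude that $N<c_1R_0^{\,d-c_0/S}$. Inequality (18) follows from
$$\frac1d+\frac{c_0}{d^2S}\le\frac1{d-c_0/S}\le1 .\qquad ∎$$

**Corollary 1 (Optimal orders).** *Let $n\ge3$. Under Assumptions 1–3, the least tube radius that a deterministic causal controller can guarantee safely is $\Theta(\lambda N^{1/(n-1)})$. For each sufficiently large constant $A_2$, the least relative speed with which the radius $A_2\lambda N^{1/(n-1)}$ can be guaranteed is $\Theta(V\log N)$ as $N\to\infty$.*

*Proof.* Theorem 1 gives both upper bounds. Theorem 2 with $S=\infty$ gives the lower bound on the radius. If $R_0\le A_2\lambda N^{1/d}$, then (18) gives $N^{c/S}\le A_2/c$, and so $S\ge c\log N/\log(A_2/c)$. ∎

The proof of Theorem 2 uses only that the robot remains in a ball. For a bounded static curve $\mathcal C$, it therefore also applies to controllers that merely stay within $R_0$ of the curve, with no prescribed timing. In that case $R_0$ is replaced by $R_0+\operatorname{diam}\mathcal C$ in (18), and speeds are measured in the fixed frame.

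### B. The smoothing parameter

By Section II and Theorem 1, the initial condition $D^h_{\mathcal O}>\bar\lambda^2/2$ permits safety for all time when $h\ge2/(n-1)$ and $\bar\lambda=A\lambda$. For smaller $h$, no margin $\bar\lambda$ independent of $N$ has this property, whatever the controller.

To see this, take a robot at rest at the center of a sphere of radius $L$. Place $O((L/\lambda)^d)$ obstacles at rest on the sphere, so that every point of it is within $\lambda/2$ of one of them. If $h<2/d$, then
$$\sum_i(\bar\lambda/L)^{2/h}\to0\qquad\text{as }L\to\infty,$$
so the initial condition holds for large $L$. Now contract the sphere smoothly and slowly to its center. Any continuous robot motion meets the sphere, and at that time it is within $\lambda/2$ of an obstacle.

A safety statement for arbitrary moving points, such as that of [1], thus needs a restriction of this kind. For the smooth distance, the threshold is exactly $h=2/(n-1)$.

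## VI. Conclusion

In dimension $n\ge3$, a disturbed double integrator that starts from a clear position can avoid $N$ obstacles of bounded relative speed while staying within $O(\lambda N^{1/(n-1)})$ of its reference. It converges to the reference if the reference stays clear. This radius is of optimal order among deterministic causal controllers, and relative speed of order $V\log N$ is necessary and sufficient to attain it.

The constants are too large for direct implementation, and the analysis assumes exact measurements. We have not determined the optimal radius at speeds $o(V\log N)$, and we make no claim that logarithmic speed is necessary in the plane.
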